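# Two inputs versus three: the complexity of a probabilistic measure for actuator/sensor placement with packet dropouts

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the expected determinant of the controllability Gramian of a linear time invariant system of order $n$ whose input packets arrive independently with probability $p$. This measure has been proposed as a criterion for actuator placement. For three inputs, every fixed sufficiently small $p$ and every fixed $\delta\in(0,1)$, we prove that choosing the better of just two input matrices is NP-hard, even when their measures differ by a factor $\exp(n^{1-\delta})$. This holds for one prescribed stable diagonal state matrix of each order. The factor is nearly optimal, since ignoring the dropouts loses at most $p^{-n}$. In the other direction, for fixed rational $p$ we give randomized approximation schemes that run in time polynomial in the system size and the horizon. They cover two inputs for every $p$, three inputs for $p>1/9$, and any number of inputs for $p>1/2$.

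## I. Introduction

When a controller reaches its actuators through an unreliable channel, the quality of a set of actuators depends on the channel as well as on the plant. A standard model [2] is
$$x(t+1)=Ax(t)+\sigma(t)Bu(t),\tag{1}$$
with $A\in\mathbb C^{n\times n}$, $B\in\mathbb C^{n\times m}$, and $\sigma(t)\in\{0,1\}$ indicating whether a packet arrives. We take the $\sigma(t)$ independent, with $\Pr(\sigma(t)=1)=p\in(0,1)$.

The determinant of the controllability Gramian is a classical placement criterion [3]. In [1], Dilip proposed its expectation $\mu$ as the criterion for (1) and showed that dropouts can change the optimal actuator. There, $\mu$ is evaluated by enumerating signals, a lower bound is substituted in the multi-input case, and efficient algorithms are left for future work. We ask how far such algorithms can go.

The hardness results for placement in [4], [5] concern a search among exponentially many actuator sets, each of which is easy to evaluate. In [6], the expected determinant of a Bernoulli sum of rank one matrices is found in closed form, and higher rank is left open. In [7], it is shown that $\sum_S\det X_S\det Y_S\det Z_S$, a sum over principal minors, is hard to approximate for arbitrary positive semidefinite $X,Y,Z$. For two matrices an approximation scheme was recently found [8]. It covers two-input plants that split into two single-input plants.

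The lower bound of [7] does not apply to (1). The $mT$ columns $A^tB$, $t<T$, cannot be chosen freely: they are generated by $m$ vectors, and the same relations repeat at every time. We prove that three inputs are nevertheless hard, with $A$ prescribed and $p$ a small constant. Our reduction is itself invariant under time shifts. It stores discrete variables in the coexisting phases of a lattice model, as the reduction of [9] does with random graph gadgets. We also prove that two inputs are tractable for every fixed $p$, however they are coupled.

Section II fixes the notation. Section III proves the lower bound (Theorem 1). Section IV gives the approximation schemes (Theorems 2 and 3), and Section V lists what remains open.

## II. Preliminaries

We number the $T$ packets backwards in time, which does not change their joint law.

**Definition 1.** Let $\mathcal C=[B\ \ AB\ \cdots\ A^{T-1}B]$ and $W=\mathcal C\mathcal C^*$. Put
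$$W_\sigma=\sum_{t=0}^{T-1}\sigma(t)A^tBB^*(A^*)^t,\qquad \mu(A,B,T)=\mathbb E\det W_\sigma .$$

This is the measure of [1] for $T$ packets, since signals with a singular Gramian contribute zero. Replacing $(A,B)$ by $(A^*,C^*)$, for an output matrix $C$, gives the measure for sensor placement. All our results therefore hold for sensors too.

**Proposition 1.** For a set $S$ of $n$ columns of $\mathcal C$, let $\tau(S)$ be the number of distinct times $t$ among them. Then
$$\mu=\sum_Sp^{\tau(S)}|\det\mathcal C_S|^2,\qquad p^n\det W\le\mu\le\det W.\tag{2}$$
If $m=1$, then $\mu=p^n\det W$, as in [6].

*Proof.* Apply the Cauchy–Binet formula to $W_\sigma$ and take expectations. ∎

In complexity statements, entries have rational real and imaginary parts, and $T$ is written in unary. A fully polynomial randomized approximation scheme (FPRAS) returns $\mu$ within relative error $\epsilon$, with probability at least $3/4$, in time polynomial in the input length and $1/\epsilon$.

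## III. Hardness of actuator/sensor placement with three inputs

We first study a planar model with three phases. We then build a three-input system containing many weakly coupled copies of it. The value of $\mu$ reveals the best joint choice of phases, and finding that value is NP-hard.

### A. A planar model with three phases

Distances in $\mathbb Z^2$ are taken in the maximum norm, and sites at distance one are adjacent. Let $f_0=(0,0)$, $f_1=(1,0)$, $f_2=(0,1)$. The *triangle* $t\in\mathbb Z^2$ consists of the sites $t+f_0,t+f_1,t+f_2$.

A configuration is a map $s:\mathbb Z^2\to\{0,1,2\}$. We say that site $v$ *picks* the triangle $v-f_{s(v)}$. The formal weight of $s$ is
$$p^{\#\{\text{picked triangles}\}}\prod_vw_{s(v)},\qquad w_0=1,\quad w_1=w_2=4.\tag{3}$$
If $s$ is fixed outside a finite set, (3) defines a Gibbs measure on that set. It is a Markov field, and every single-site conditional probability is at least $p/9$.

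Give sites and triangles the colour $\chi(x,y)=x+2y\bmod3$. The triangles of colour $\theta$ tile the plane. The *ground state* $g_\theta(v)=\chi(v)-\theta\bmod 3$ picks exactly these.

Put $\rho_v=1$ if $s(v+f_1)=1$ or $s(v+f_2)=2$, and $\rho_v=p$ otherwise. Define
$$\xi_v=\rho_v\,\mathbf 1[s(v)\ne0],\qquad \eta_v=\rho_v^{-1}\,\mathbf 1[s(v)=0].\tag{4}$$
The *window* of $v$ is the set of sites within distance 6 of $v$.

**Lemma 1.** There is $p_0>0$ with the following property. For each $p<p_0$ there are laws $\nu_v^\theta$ on the configurations of each window, and constants $\xi_*,\eta_*$ and $\alpha,\beta,C>0$ depending only on $p$, such that:

1. Under $\nu_v^\theta$, we have $\mathbb E\xi_v=\xi_*+\alpha\mathbf 1[\chi(v)=\theta]$ and $\mathbb E\eta_v=\eta_*+\beta\mathbf 1[\chi(v)=\theta]$.
2. Consider the Gibbs measure on a square $Q$ of side $\ell$, with any configuration outside. Let $d_v$ be the total variation distance from the law of the window of $v$ to the convex hull of $\nu_v^0,\nu_v^1,\nu_v^2$. Then $\sum_{v\in Q}d_v\le C\ell$.
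3. If the outside configuration is $g_\theta$, the same bound holds for the distances to $\nu_v^\theta$.

*Proof.* We use contours [10, Ch. 7], Dobrushin's shift argument [11] and disagreement paths [12]. The constants $c,C$ in Steps 1–4 are absolute.

*Step 1: defects.* Let $\kappa(v)$ be the number of sites that pick the same triangle as $v$, counting $v$. Call $v$ *defective* if $\kappa(v)<3$. Suppose $s$ differs from a ground state at finitely many sites. Relative to that ground state, its number of additional picked triangles and its weight are
$$e(s)=\sum_{v\text{ defective}}\Big(\frac1{\kappa(v)}-\frac13\Big),\qquad \operatorname{wt}(s)=p^{e(s)}\prod_{v\text{ defective}}\frac{w_{s(v)}}{16^{1/3}}.\tag{5}$$

A configuration with no defective site is a ground state. Indeed, its picked triangles are disjoint. If $t$ is picked, the site $t+(1,1)$ must pick the triangle $t+(1,1)$, because its other two choices overlap $t$. Likewise $t+(-2,1)$ and $t+(1,-2)$ are picked. These three steps generate the lattice of colour 0 as a semigroup.

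Call $v$ *$\theta$-correct* if $s=g_\theta$ within distance 1 of $v$, and *incorrect* if this holds for no $\theta$. By compactness, every incorrect site is within a bounded distance of a defective site.

*Step 2: contours.* A *contour* $\gamma$ is a connected component of incorrect sites, together with the values of $s$ on it. Its *hull* is the complement of the unbounded component of $\mathbb Z^2\setminus\gamma$. It is *external* if it lies in no other hull. We use the following standard facts [10, Sec. 7.2].

- If a finite set and its complement are both connected, so are its inner and outer boundaries.
- Consequently, each component $I$ of $\mathbb Z^2\setminus\gamma$ has a label $\theta_I$ such that its sites adjacent to $\gamma$ are $\theta_I$-correct.
- In a finite perturbation of $g_\theta$, the hulls of external contours are disjoint, and all sites outside them are $\theta$-correct.

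Let $s_\gamma$ equal $s$ on $\gamma$ and $g_{\theta_I}$ on each $I$. It agrees with $s$ within distance 1 of $\gamma$, and its defective sites are those of $s$ in $\gamma$. Write $e(\gamma)=e(s_\gamma)$ and $\operatorname{wt}(\gamma)=\operatorname{wt}(s_\gamma)$. Step 1 gives
$$e(\gamma)\ge c|\gamma|,\qquad \operatorname{wt}(\gamma)\le2^{|\gamma|}p^{e(\gamma)}.\tag{6}$$
At most $C^k$ contours of size $k$ have a given site in their hull, so their total weight is at most $(Cp^c)^k$.

For a connected set $G$ with finite complement, let $\nu_G^\theta$ be the Gibbs measure with $s=g_\theta$ fixed within distance 1 of $G$. We erase an external contour $\gamma$ as follows. Put $g_\theta$ on $\gamma$. For each bounded component $I$, extend $s|_I$ by $g_{\theta_I}$, translate by the vector in $\{0,\pm f_1\}$ that takes $g_{\theta_I}$ to $g_\theta$, and restrict to $I$.

Before translation, the extended configuration equals $g_{\theta_I}$ within distance 2 of the complement of $I$. Hence the restriction loses no information, and the pieces fit together without new defects. Nothing changes within distance 1 of the unbounded component, which contains $G$. Thus erasing a given $\gamma$ is injective and, by (5), divides the weight by $\operatorname{wt}(\gamma)$. For distinct contours it follows that
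$$\nu_G^\theta(\gamma_1,\dots,\gamma_j\text{ are external contours})\le\prod_i\operatorname{wt}(\gamma_i).\tag{7}$$

*Step 3: the limit laws.* Suppose $G$ and $G'$ are at distance at least $r$ from $v$. Take independent samples of $\nu_G^\theta$ and $\nu_{G'}^\theta$. Consider the connected clusters of disagreement that meet the window of $v$. If they stay within distance $r-2$ of $v$, swapping the samples on them is a weight-preserving involution. The distance between the two window laws is therefore at most the probability that a disagreement path leaves this ball.

Every site of such a path lies in the hull of an external contour of one of the samples. So there is a chain of distinct pairs (sample, external contour), starting at the window, in which consecutive hulls meet or are adjacent. Their sizes $k_i$ sum to at least $r-C$. By (7), for small $p$ this has probability at most
$$C\sum_{j\ge1}\ \sum_{k_1+\dots+k_j\ge r-C}\ \prod_i2(k_i+2)^2(Cp^c)^{k_i}\le Ce^{-r}.$$
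Hence the window law has a limit $\nu_v^\theta$ as $G$ recedes, and
$$\big\|\nu_G^\theta|_{\text{window of }v}-\nu_v^\theta\big\|_{TV}\le Ce^{-\operatorname{dist}(v,G)}.\tag{8}$$
Summing (8) proves statement 3.

*Step 4: the means.* We first show that a finite perturbation of $g_\theta$ which leaves a triangle of colour $\theta$ unpicked has $e\ge2$.

Fix $j\in\{0,1,2\}$. Let $\psi$ be the linear functional with $\psi(f_j-f_i)=1$ for both $i\ne j$. Choose an unpicked triangle $t$ of colour $\theta$ maximizing $\psi$. The site $t+f_j$ picks some triangle $t+f_j-f_i$ with $i\ne j$. If $h$ is the third index, the other two sites of this triangle lie in the triangles
$$t+2f_j-f_i-f_h\quad\text{and}\quad t+f_j+f_h-2f_i.$$
Both have colour $\theta$ and larger $\psi$, so both are picked.

Thus the triangle $t+f_j-f_i$ has exactly one site in an unpicked triangle of colour $\theta$, and this site has colour $\theta+j$. The three values of $j$ therefore give three distinct triangles, each overlapping picked triangles of colour $\theta$ in two sites. If $D_v\ge1$ counts the picked triangles containing $v$, then $3e=\sum_v(D_v-1)\ge6$, as claimed.

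So a contour with $e(\gamma)=1$ comes from one extra triangle, picked by a nonempty subset of its sites, and has no interior. Its weight is $p$ times a factor for each site of that subset. The factor is $4$ at the site of colour $\theta$, $1/4$ at the corner $f_0$, and $1$ at the third site.

Each such $\gamma$ near $v$ is an external contour with probability $\operatorname{wt}(\gamma)(1-O(p))$. The upper bound is (7). For the lower bound, insert $\gamma$ into any configuration with no hull within distance 10 of $v$. By (6) and (7), the probability that the triangle $v$ meets two external hulls, or one with $e\ge2$, is $O(p^2)$. Since $\xi_v\le1$ and $\eta_v\le1/p$, we obtain:

| | $\mathbb E\xi_v$, up to $O(p^2)$ | $\mathbb E\eta_v$, up to $O(p)$ |
|---|---|---|
| $\chi(v)=\theta$ | $2\cdot4p\,(1+1)(1+\tfrac14)=20p$ | $1$ |
| $\chi(v)\ne\theta$ | $p+p\,[(1+4)(1+1)-1]=10p$ | $p^{-1}\cdot p/4=1/4$ |

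In the first row, $\xi_v=1$ when $v$ picks one of its two other triangles. In the second, $\xi_v$ rises from $p$ to 1 when the triangle $v$ is picked, but not by $v$. Also, $\eta_v=1/p$ when this triangle is picked by $v$ alone.

The limit laws respect translations and the reflection exchanging $f_1$ and $f_2$. So the exact means depend only on whether $\chi(v)=\theta$. This proves statement 1 for small $p$.

*Step 5: arbitrary boundary values.* Constants may now depend on $p$. Let $G$ consist of the sites at distance at least 3 from $Q$. The measure on $Q$ is $\nu_G^0$ conditioned on the values at the sites adjacent to $Q$. This event has probability at least $e^{-C\ell}$.

Let $\Gamma$ be the union of the contours not contained in $Q$. They come within distance 2 of $G$, so they are external. By (7),
$$\mathbb E_{\nu_G^0}\,e^{|\Gamma|}\le\prod_\gamma\big(1+e^{|\gamma|}\operatorname{wt}(\gamma)\big)\le e^{C\ell},$$
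where the product runs over all possible such contours. After conditioning, Jensen's inequality gives $\mathbb E|\Gamma|\le C\ell$, with a larger $C$.

Let $H$ consist of $\mathbb Z^2\setminus Q$, $\Gamma$ and the sites adjacent to $\Gamma$. It is connected. Reveal $\Gamma$ and all values within distance 1 of $H$. These values determine $\Gamma$, so the unrevealed sites still have their Gibbs law.

The outer boundary of any component $I$ of $\mathbb Z^2\setminus H$ is connected and consists of correct sites. They have a common label $\theta$, and the conditional law on $I$ is that of $\nu^\theta_{\mathbb Z^2\setminus I}$. By (8),
$$\sum_{v\in Q}d_v\le C\,\mathbb E\sum_{v\in Q}e^{-\operatorname{dist}(v,H)}=O(\ell+\mathbb E|\Gamma|)=O(\ell).\qquad∎$$

### B. Realization by a three-input system

Fix $p<p_0$. From now on, constants depend only on $p$. Take integers $M\ge P\ge2$, with $M$ sufficiently large, and $L\ge M^{24}$ with $L\equiv2\pmod3$. Take rationals $c_d$, $0<d<3P$, with $|c_d|\le M$ and $c_P=c_{2P}=0$. Put
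$$\varepsilon=M^{-11},\qquad T=PL^2,\qquad n=T+PL,$$
$$h_0(z)=1+\varepsilon\sum_dc_dz^d,\qquad h_1(z)=2z^P,\qquad h_2(z)=2z^{PL}.$$
For a controllable single-input pair $(A,b)$ of order $n$, let
$$B=[\,h_0(A)b\ \ \ h_1(A)b\ \ \ h_2(A)b\,].\tag{9}$$
For $t<T$, the polynomials $z^th_j$ have degree less than $n$. Hence
$$\mu(A,B,T)=\big|\det[b\ \ Ab\ \cdots\ A^{n-1}b]\big|^2\,Z,\tag{10}$$
where $Z$ is the sum in (2) for the coefficient vectors of these polynomials.

Put $(a_0,a_1,a_2)=(0,P,PL)$. For $s:\{0,\dots,n-1\}\to\{0,1,2\}$, say that $k$ picks the time $k-a_{s(k)}\in\mathbb Z$. Let $\omega(s)$ be the weight (3), with times in place of triangles. Its sum $Z_0=\sum_s\omega(s)$ does not depend on the $c_d$. Call $s$ *legal* if all picked times lie in $[0,T)$.

Define $\rho_k,\xi_k,\eta_k$ as in (4), with $a_j$ in place of $f_j$, and put
$$\Phi(s)=\sum_{k,d}c_d^2\,\xi_k\,\eta_{k+d}.$$
Conditions and terms involving an index outside $[0,n)$ are omitted.

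**Lemma 2.** There are positive numbers $\Delta(s)$ such that, uniformly in $s$,
$$\sum_{s\text{ legal}}\omega(s)\Delta(s)\le Z\le\sum_s\omega(s)\Delta(s),\qquad \log\Delta(s)=\varepsilon^2\Phi(s)+O(n\varepsilon^3M^6).$$

*Proof.* Let $V=I+\varepsilon U$ be the $n\times n$ lower triangular Toeplitz matrix with first column $h_0$. Enlarge the family of columns as follows. Include every column $t$ of $V$, at time $t$. For every $k<n$, include two copies of $2z^k$, at times $k-a_1$ and $k-a_2$. This can only increase the sum in (2).

A nonzero term uses at most one copy of each $2z^k$. Record the copy used by $s(k)\in\{1,2\}$, and put $s(k)=0$ if there is none. Let $R=s^{-1}(0)$.

The remaining $|R|$ columns come from $V$. They have distinct times, and column $t$ contributes the additional factor $\rho_t$ to $p^{\tau}$. With $\rho=\operatorname{diag}(\rho_t)$, Cauchy–Binet shows that the terms recorded by $s$ sum to
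$$\frac{\omega(s)}{\prod_{k\in R}\rho_k}\det(V\rho V^{\top})_{RR}=:\omega(s)\Delta(s).$$
This gives the upper bound. If $s$ is legal, then $R\subset[0,T)$, so the rows $R$ of $V$ vanish in the added columns. All nonzero terms recorded by $s$ then occur in $Z$, which gives the lower bound.

Put $\tilde U=\rho^{-1/2}U\rho^{1/2}$, so that $\|\tilde U\|=O(M^2)$. The matrix $I+\varepsilon\tilde U_{RR}$ is triangular with determinant one. Therefore
$$\Delta(s)=\det(I+\varepsilon^2YY^\top),\qquad Y=(I+\varepsilon\tilde U_{RR})^{-1}\tilde U_{RR^c}.$$
Since $\|Y-\tilde U_{RR^c}\|=O(\varepsilon M^4)$, we get
$$\log\Delta(s)=\varepsilon^2\|\tilde U_{RR^c}\|_F^2+O(n\varepsilon^3M^6).$$
The squared Frobenius norm is $\Phi(s)$. ∎

**Definition 2.** A *transversal* is a set $X\subset\mathbb Z_{3P}$ containing exactly one element of each residue class modulo $P$. Put $N_X(d)=|\{k\in X:k+d\in X\}|$ and
$$\mathcal E(X)=\sum_{k\in\mathbb Z_{3P}}\sum_dc_d^2\,\big(\xi_*+\alpha\mathbf 1_X(k)\big)\big(\eta_*+\beta\mathbf 1_X(k+d)\big).$$

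Expanding gives
$$\mathcal E(X)=P(3\xi_*\eta_*+\alpha\eta_*+\beta\xi_*)\sum_dc_d^2+\alpha\beta\sum_dc_d^2N_X(d).\tag{11}$$

**Lemma 3.** With the maximum taken over transversals,
$$\log\frac Z{Z_0}=\frac{\varepsilon^2L^2}3\Big(\max_X\mathcal E(X)+O(1/M)\Big).$$

*Proof.* Write $k=u+P(x+Ly)$ with $0\le u<P$, $0\le x<L$ and $0\le y\le L$. Call $u$ the *layer* and $v=(x,y)$ the *position* of $k$. Under $\omega/Z_0$ the layers are independent. Away from the border of the rectangle, each follows the planar model (3).

For a position $v=(x,y)$, let $\varphi_v$ be one third of the sum of the terms of $\Phi$ with $0\le k-P(x+Ly)<3P$. Then $0\le\varphi_v=O(M^4)$ and $\Phi=\sum_v\varphi_v+O(M^4)$. Away from the border, $\varphi_v$ depends only on the windows of $v$ in the $P$ layers.

Suppose these windows are independent with laws $\nu_v^{\theta_u}$, and let $X=\{u+P\theta_u:0\le u<P\}$. As $L\equiv2\pmod 3$, an index in layer $u$ has colour $\theta_u$ exactly when it lies in $X$ modulo $3P$. Also, $k$ and $k+d$ lie in different layers whenever $c_d\ne0$. Lemma 1(1) gives $\mathbb E\varphi_v=\mathcal E(X)/3$. For independent mixtures of the three laws, the mean is therefore at most $\max\mathcal E/3$.

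The error term in Lemma 2 is $O(\varepsilon^2L^2/M)$. It remains to bound $\mathbb E e^{\varepsilon^2\Phi}$ from above, and its restriction to legal configurations from below.

*Upper bound.* Put $\ell=M^6$. Choose pairwise nonadjacent squares of side $\ell$ in $[2,L-2]^2$ that cover all but $O(L^2/\ell)$ positions. Condition on all values outside the squares, in all layers. The configurations of the different pairs (square, layer) are then independent.

Let $\Phi_Q$ be the sum of $\varphi_v$ over positions whose window lies in the square $Q$. Then $0\le\Phi_Q=O(M^4\ell^2)$. Lemma 1(2), applied in each layer, gives
$$\mathbb E\Phi_Q\le\ell^2\max\mathcal E/3+O(M^5\ell).$$
By Hoeffding's lemma,
$$\log\mathbb E e^{\varepsilon^2\Phi_Q}\le\varepsilon^2\mathbb E\Phi_Q+O(\varepsilon^4M^8\ell^4).$$
There are at most $L^2/\ell^2$ squares, and the rest of $\Phi$ is $O(M^4L^2/\ell)$. Uniformly in the conditioning,
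$$\log\mathbb E e^{\varepsilon^2\Phi}\le\varepsilon^2L^2\big(\max\mathcal E/3+O(M^5/\ell+\varepsilon^2M^8\ell^2)\big).$$
The last error term is $O(1/M)$.

*Lower bound.* Take a maximizing $X=\{u+P\theta_u\}$. In layer $u$, fix all values outside $[2,L-2]^2$. Use 0 in the row $y=0$, use 2 in the row $y=L$, and use $g_{\theta_u}$ elsewhere. Every completion is legal, and this event has probability at least $e^{-CPL}$. Lemma 1(3) and Jensen's inequality give
$$\log\mathbb E\big[e^{\varepsilon^2\Phi}\mathbf 1_{\rm legal}\big]\ge-CPL+\varepsilon^2\big(L^2\mathcal E(X)/3-O(M^5L)\big).$$
Both losses are $O(\varepsilon^2L^2/M)$, because $L\ge M^{24}$. ∎

### C. The reduction

For weights $J_d$, indexed by $0<d<3P$ with $P\nmid d$, put $F_J(X)=\sum_dJ_dN_X(d)$. This objective is invariant under shifts of $X$. To encode a graph in it we use vertex labels with distinct sums, an idea used for circulant graphs in [13].

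**Lemma 4.** Suppose we are given $P$ in unary and nonnegative rational weights $J,J'$, polynomially bounded in $P$, with $\sum J_d=\sum J'_d$. It is NP-hard to distinguish $\max F_J-\max F_{J'}\ge2$ from $\max F_J-\max F_{J'}\le-2$.

*Proof.* Take a graph on $\{1,\dots,N\}$ with a proper colouring $\operatorname{col}$ by $0,\dots,r-1$, where $3\le r\le N$. Deciding whether it has an $r$-clique is NP-hard [14]. Put
$$b_i=3r\big(i+4Ni^2+(4N)^3i^3\big)+\operatorname{col}(i),\qquad P=r\max_ib_i.$$
A sum of three labels, even modulo $3P$, determines the first three power sums of its indices. It therefore determines their multiset. Let $S\subset\mathbb Z_{3P}$ consist of the differences $b_i-b_j$ over edges $ij$, in both orders. No element of $S$ is divisible by $r$.

Addition of $r$ splits $\mathbb Z_{3P}$ into $r$ cycles, and a transversal contains one third of each. Hence $N_X(r)\le P-r$. Equality holds exactly when $X$ is a union of arcs
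$$\{x_u,x_u+r,\dots,x_u+P-r\},\qquad x_u\equiv u\pmod r,\quad 0\le u<r.\tag{12}$$
Every such union is a transversal. With $y(k)=\mathbf 1_X(k)-\mathbf 1_X(k-r)$, define
$$F_0(X)=\sum_{d\in S}\sum_ky(k)y(k+d)=\sum_{d\in S}\big(2N_X(d)-N_X(d+r)-N_X(d-r)\big).$$
Always $|F_0|\le12P^2$. For the arcs (12), the function $y$ is $1$ at each $x_u$, $-1$ at each $x_u+P$, and zero elsewhere. Thus
$$F_0(X)=\sum_{u\ne v}\big(2\,\mathbf 1_S(x_v-x_u)-\mathbf 1_S(x_v-x_u+P)-\mathbf 1_S(x_v-x_u-P)\big).$$
If the $x_u$ are the labels of an $r$-clique, this equals $2r(r-1)$. The negative terms vanish because $P>2\max b_i$.

Conversely, suppose that all differences $x_v-x_u$ with $u\neq v$ lie in $S$. For $u\ge1$, write $x_u-x_0=b_{i_u}-b_{j_u}$ for an edge $i_uj_u$. For distinct $u,v\ge1$ there is an edge $ij$ such that
$$\{i_v,j_u,j\}=\{j_v,i_u,i\}$$
as multisets. Hence either $i_u=i_v$ and $j_uj_v$ is an edge, or $j_u=j_v$ and $i_ui_v$ is an edge. Distinct ordered pairs that pairwise share a coordinate all share the same coordinate. So the graph has an $r$-clique. If there is no $r$-clique, then $F_0\le2r(r-1)-4$ on all unions (12).

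Put $\Lambda=12P^2$, and choose $J,J'$ so that
$$F_J=\Lambda N_X(r)+F_0,\qquad F_{J'}=\Big(\Lambda+\frac{2r(r-1)-2}{2P/3-r}\Big)N_X(r).$$
Note that $\sum J_d=\Lambda$. By the above, $\max F_J-\frac P3\sum J_d$ exceeds the same quantity for $J'$ by 2 if there is an $r$-clique. Otherwise it is smaller by at least 2.

Adding a constant to all weights does not change this quantity, since there are $3(P-1)$ indices and $\sum_dN_X(d)=P(P-1)$. Add constants that make $J$ and $J'$ nonnegative with equal sums. ∎

**Theorem 1.** Fix $p\in(0,p_0)$ and $\delta\in(0,1)$. Fix any sequence of controllable single-input pairs $(A_n,b_n)$ of order $n$, computable in time polynomial in $n$. Given $n$, a horizon $T\le n$, and $n\times3$ matrices $B,B'$ with positive measures, it is NP-hard to distinguish
$$\frac{\mu(A_n,B,T)}{\mu(A_n,B',T)}\ge\exp(n^{1-\delta})\qquad\text{from}\qquad\frac{\mu(A_n,B,T)}{\mu(A_n,B',T)}\le\exp(-n^{1-\delta}).$$

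*Proof.* Take $P,J,J'$ from Lemma 4. Choose a polynomially bounded integer $M$ exceeding $P$, all the weights, and a sufficiently large constant. Choose rationals $c_d,c'_d$ whose squares are within $M^{-3}$ of $J_d,J'_d$. Let $L$ be the least integer with $L\ge M^{\lceil24/\delta\rceil}$ and $L\equiv2\pmod 3$. Form $B$ and $B'$ by (9). This takes polynomial time, and both measures are positive by Lemma 2.

The determinant in (10) and $Z_0$ are the same for both candidates. Rounding changes (11) by $O(1/M)$, and the first term of (11) is the same for $J$ and $J'$. By Lemma 3,
$$\log\frac{\mu(A_n,B,T)}{\mu(A_n,B',T)}=\frac{\varepsilon^2L^2}3\Big(\alpha\beta(\max F_J-\max F_{J'})+O(1/M)\Big).$$
Its sign decides the instance. Its absolute value is at least a positive constant times $nM^{-23}$. This exceeds $n^{1-\delta}$, because $n^\delta\ge M^{48}$. ∎

**Example 1.** Take $A_n=\operatorname{diag}(1,\dots,n)/(n+1)$ and $b_n=(1,\dots,1)^\top$. The hard systems are then real, stable and controllable, and their eigenvalues are nonzero with distinct moduli. They satisfy both standing assumptions of [1].

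**Remark 1.** By (2), choosing the candidate with the larger classical determinant $\det W$ loses at most a factor $p^{-n}$. Theorem 1 shows that, for three inputs and $p<p_0$, no polynomial time rule improves this loss from $\exp(O(n))$ to $\exp(O(n^{1-\delta}))$ unless P = NP.

## IV. Approximation schemes for the probabilistic measure

In this section $p$ is a fixed rational number, $q=1-p$ and $\lambda=q/p$. If $W$ is singular, then $\mu=0$. Otherwise put $K=I-\mathcal C^*W^{-1}\mathcal C$, partitioned into $m\times m$ blocks $K_{st}$ indexed by times.

If $D$ is the set of lost packets, then $\det W_\sigma=\det W\det K_D$, where $K_D$ is the principal submatrix on the blocks in $D$. Consequently
$$\mu=\frac{p^T\det W}{\pi(\emptyset)},\qquad \pi(D)\propto\lambda^{|D|}\det K_D,\tag{13}$$
where $\pi$ is a probability distribution.

We use only that $0\preceq K\preceq I$. This property passes to principal submatrices and Schur complements. Hence conditioning on times being outside or inside $D$ gives another distribution of the same form. Under any such conditioning, a remaining time belongs to $D$ with probability at most $q$.

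Now $\pi(\emptyset)$ is a product of $T$ conditional probabilities, each at least $p$, and each can be estimated by sampling. To obtain an FPRAS, it suffices to give, for every distribution of this form, an efficiently simulated reversible chain with inverse polynomial spectral gap. We run its lazy version from $\emptyset$, which has probability at least $p^T$.

### A. A fixed number of inputs

We need two known results.

**Lemma 5** (Asano–Ruelle [15]). Let $\Omega,\Omega'\subset\mathbb C$ be closed sets not containing 0. If $a+bz+cz'+dzz'\ne0$ whenever $z\notin\Omega$ and $z'\notin\Omega'$, then $a+dz\ne0$ whenever $z\notin-\Omega\Omega'$.

**Lemma 6** ([16, Thm. 1.3]). For a distribution on subsets $D$ of $T$ elements, put
$$\Psi(s,t)=\Pr(t\in D\mid s\in D)-\Pr(t\in D\mid s\notin D)\qquad(s\ne t),$$
with zero rows for deterministic elements $s$. Suppose that $\sum_{t\ne s}|\Psi(s,t)|\le a_i$ for all $s$, under every conditioning that leaves $i+1$ elements free, where $a_i\le i$. Then the Glauber dynamics, which resamples a uniformly chosen element, has spectral gap at least $T^{-1}\prod_{i=1}^{T-1}(1-a_i/i)$.

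**Theorem 2.** For $m=2$ and every fixed rational $p\in(0,1)$, there is an FPRAS for $\mu$. The same holds for every fixed $m\ge3$ if
$$p>\frac1{1+\sec^m(\pi/m)}.$$
In particular, it holds for three inputs if $p>1/9$.

*Proof.* We bound influences using a zero-free region, following the method of [17], [18].

Let $\mathcal Z$ be a diagonal matrix whose entries $z_i$ have real part greater than $-1$. Suppose $(I+\mathcal ZK)x=0$, and put $y=Kx$. Since $K\succeq K^2$,
$$0=\operatorname{Re}(y^*x+y^*\mathcal Zy)\ge\sum_i(1+\operatorname{Re}z_i)|y_i|^2.$$
Thus $y=0$, and then $x=0$. So $\det(I+\mathcal ZK)\ne0$.

Expand this determinant in principal minors, and apply Lemma 5 repeatedly within each block. This gives
$$\sum_D\det K_D\prod_{t\in D}z_t\ne0\quad\text{if all }z_t\notin\Omega_m:=\{-\zeta_1\cdots\zeta_m:\operatorname{Re}\zeta_i\ge1\}.\tag{14}$$
These product sets are closed, because every factor has modulus at least one. The same argument applies when one block consists of a single column, whose variable then ranges over $\operatorname{Re}z>-1$.

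A positive point of $\Omega_m$ requires $\sum|\arg\zeta_i|\ge\pi$. This is impossible for $m=2$. For $m\ge3$, convexity of $\log\sec$ shows that such a point is at least $\sec^m(\pi/m)$. Our hypothesis therefore gives $\lambda\notin\Omega_m$. Choose $r=r(m,p)>0$ such that $\lambda e^\zeta\notin\Omega_m$ for $|\zeta|<r$.

Fix a time $s$ with $\det K_{ss}>0$, and signs $e_t=\pm1$. Let $K_{D,i}$ be the principal submatrix on the blocks in $D$ and the first $i$ columns of block $s$. Put
$$G_i(\zeta)=\sum_{D\not\ni s}\det K_{D,i}\prod_{t\in D}\lambda e^{e_t\zeta},\qquad 0\le i\le m.$$
Apply (14) to the Schur complements of these initial columns. For $|\zeta|<r$, it shows that $G_i\ne0$, and that $G_{i-1}+zG_i\ne0$ whenever $\operatorname{Re}z>-1$. Hence $\operatorname{Re}(G_{i-1}/G_i)\ge1$.

It follows that $f=\log(G_m/G_0)$ has a holomorphic branch on this disc with $|\operatorname{Im}f|\le m\pi/2$. Cauchy's estimate in terms of the imaginary part gives $|f'(0)|\le m\pi/r=:a$.

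Differentiation gives $f'(0)=\sum_{t\ne s}e_t\Psi(s,t)$. The signs are arbitrary, so $\sum_{t\neq s}|\Psi(s,t)|\le a$. This also holds after conditioning, and each entry has absolute value at most $q$. Lemma 6 applies with $a_i=\min(a,qi)$. It gives a spectral gap of at least $cT^{-C}$, where $c,C>0$ depend only on $m$ and $p$. ∎

### B. An arbitrary number of inputs

**Theorem 3.** For every fixed rational $p\in(1/2,1)$, there is an FPRAS for $\mu$ in which $m$ is part of the input.

*Proof.* Here $\lambda<1$. Consider the continuous time chain that deletes each element of $D$ at rate 1, and adds $t\notin D$ at rate
$$r_t(D)=\pi(D\cup t)/\pi(D)\le\lambda.$$
It is reversible and irreducible on the support of $\pi$. Let $\mathcal L$ be its generator. Put $r_t=0$ for $t\in D$, and
$$r_{st}(D)=r_s(D)\,r_t(D\cup s),\qquad u_t(D)=f(D\cup t)-f(D).$$
Terms with zero rate are omitted.

Reversibility gives $\mathbb E\sum_{t\in D}F(t,D\setminus t)=\mathbb E\sum_tr_tF(t,D)$ for every function $F$. Expanding $(\mathcal Lf)^2$ and applying this relation to each deletion gives the Bochner identity of [19]:
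$$\mathbb E(\mathcal Lf)^2=\mathbb E\sum_tr_tu_t^2+\mathbb E\sum_{s,t}(r_sr_t-r_{st})u_su_t+\mathbb E\sum_{s,t}r_{st}\big(u_t(D\cup s)-u_t(D)\big)^2.\tag{15}$$

We bound the middle term for a fixed $D$. Replace $K$ by the Schur complement of $K_D$, and discard the blocks with $r_t=0$. Then $r_t=\lambda\det K_{tt}$. For $s\ne t$, put
$$Y_{st}=K_{ss}^{-1}K_{st}K_{tt}^{-1}K_{ts}.$$
Its eigenvalues lie in $[0,1]$, and $r_{st}=r_sr_t\det(I-Y_{st})$. Hence
$$0\le n_{st}:=r_sr_t-r_{st}\le r_sr_t\operatorname{tr}Y_{st}.$$

Put $h_t=\operatorname{tr}(I-K_{tt})$. We claim that $h_t\det(K_{tt})K_{tt}^{-1}\preceq I$. Let $k_1,\dots,k_m$ be the eigenvalues of $K_{tt}$, fix $i$, and put $a=\sum_{j\ne i}(1-k_j)$. Then $h_t\prod_{j\ne i}k_j\le(1+a)e^{-a}\le1$, which proves the claim.

Also, $K^2\preceq K$ gives $\sum_{t\ne s}K_{st}K_{ts}\preceq K_{ss}-K_{ss}^2$. Combining these bounds,
$$\sum_{t\ne s}n_{st}h_t\le\lambda r_s\operatorname{tr}\big(K_{ss}^{-1}(K_{ss}-K_{ss}^2)\big)=\lambda r_sh_s.$$
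If $h_s=0$, then $K_{st}=0$ and $n_{st}=0$ for all $t\ne s$. For the other indices, use $2|u_su_t|\le u_s^2h_t/h_s+u_t^2h_s/h_t$. This gives
$$\sum_{s\ne t}n_{st}|u_su_t|\le\lambda\sum_sr_su_s^2.$$

The diagonal part of the middle term of (15) is nonnegative. Therefore
$$\mathbb E(\mathcal Lf)^2\ge(1-\lambda)\,\mathbb E\sum_tr_tu_t^2=(1-\lambda)\,\mathbb E(-f\mathcal Lf).$$
So $-\mathcal L$ has spectral gap at least $1-\lambda$. The discrete chain $I+\mathcal L/(2T)$ has gap at least $(1-\lambda)/(2T)$. ∎

**Corollary 1.** Assume NP ≠ RP, and fix the number $m$ of inputs. Then $\mu$ has an FPRAS for every fixed rational $p\in(0,1)$ if and only if $m\le2$.

*Proof.* For $m\le2$, use Proposition 1 and Theorem 2. For $m\ge3$, append zero columns to the matrices of Theorem 1. An FPRAS at some $p<p_0$ would then put NP in BPP, which implies NP = RP. ∎

## V. Conclusion and future work

The probabilistic placement measure has a closed form for one input. For two inputs it can be approximated efficiently at every fixed arrival probability. With three inputs and a sufficiently lossy channel, even a comparison of two candidates is NP-hard, and the classical determinant already gives a nearly optimal worst-case guarantee.

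Our constant $p_0$ comes from a contour estimate, and we have not computed it. For three inputs, the range between $p_0$ and $1/9$ remains open. We have also not settled the complexity of exact evaluation for two inputs, or whether the two-input scheme can be made polynomial in $1/p$.
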